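\documentclass[12pt]{article}

\usepackage{hyperref,amsthm,amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dev}{dev}
\newcommand{\1}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}

\begin{document}
\title{Sharp Singular Value Thresholds for\\ Uniformly Weighted Clusters in Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be an $n\times n$ stochastic matrix, and let $\sigma$ be the second smallest singular value of $I-T$. Fix $\delta\in(0,1)$, and call a set of states a $\delta$-cluster if its principal submatrix has average row sum at least $1-\delta$. We prove that $\sigma<\frac34\delta n^{-1/2-\gamma}$ forces two disjoint $\delta$-clusters, where $\gamma^\gamma/(1+\gamma)^{1+\gamma}=\delta$. We construct chains showing that this threshold is optimal up to a factor depending only on $\delta$. We also find the optimal exponent for reversible chains; it is smaller, and it is the maximum of two expressions that come from different extremal families. For $\delta\ge\frac12$ the clusters can be chosen to partition the states, while for $\delta<\frac12$ and large $n$ no positive threshold forces such a partition. This settles the ones-vector side of a problem of Cole and Kirkland.
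\end{abstract}

\noindent\textbf{AMS classification numbers}: 15A18, 15A42, 15B51, 60J10.

\tableofcontents

\section{Introduction and preliminaries}

A cluster in a Markov chain is a set of states that the chain is unlikely to leave in one step. To attach a number to such a set, one has to average the exit probabilities of its states, and so one has to choose weights. The plainest choice, used by Fritzsche, Mehrmann, Szyld and Virnik \cite{FMSV}, gives every state the same weight and leads to the coupling matrix $W_\1$. With this choice a set scores well only if most of its states belong in it. A weighted score can be high on account of a few heavy states.

Cole and Kirkland \cite{CK} proposed detecting clusters in an $n\times n$ stochastic matrix $T$ through the second smallest singular value $\sigma$ of $I-T$. Their Theorem~2.18 splits the states by the signs of a left singular vector $u$, and shows that one of the two parts has average exit probability at most $\sigma\sqrt n$, \emph{with weights $|u|$}. In the other direction, they show that $\sigma$ is small when the diagonal entries of $W_\1$ are within $o(n^{-3/2})$ of $1$. The two implications use different weights. The first open problem in \cite[Section~4]{CK} concerns this mismatch, and also asks whether $n^{-3/2}$ can be improved.

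Much is known when the weights are given by the stationary distribution $\pi$. Chatterjee \cite[Theorem~1.5]{Cha} proved a Cheeger inequality, independent of $n$, for the second smallest singular value of $I-T$ as an operator on $L^2(\pi)$, and Xu \cite{Xu} has extended it to jump processes. Eigenvalue versions are due to Fiedler \cite{Fie} and to Mehta and Schulman \cite{MS}. These results apply to $W_\1$ when $T$ is doubly stochastic, but in general $\pi$ may be arbitrarily far from uniform. The closest earlier work that dispenses with $\pi$ is that of Hartfiel and Meyer \cite{HM}. They showed that, for fixed $n$, a subdominant eigenvalue sufficiently near $1$ forces the chain to be nearly uncoupled, and they gave examples in which it has to be extremely near. We are not aware of an earlier determination of the right threshold, for eigenvalues or for singular values.

In this paper we determine how far Theorem~2.18 of \cite{CK} can be carried over to uniform weights. Fix $\delta\in(0,1)$, and ask how small $\sigma$ must be to force two disjoint sets whose unweighted average exit probabilities are at most $\delta$.
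\begin{enumerate}[a)]
\item For arbitrary chains, the threshold has order $n^{-1/2-\gamma}$, where
\[
\frac{\gamma^\gamma}{(1+\gamma)^{1+\gamma}}=\delta .
\]
\item For reversible chains, that is, random walks on connected weighted undirected graphs, it has order $n^{-1/2-\max\{\beta,\theta\}}$. Here $\theta=\gamma/(2+2\gamma)$, and $\beta$ solves a second equation given in Definition~\ref{def:exp}. If $\beta=\theta$, our upper and lower bounds differ by a factor of order $\sqrt{\log n}$.
\end{enumerate}
The implied constants depend on $\delta$.

Several consequences follow. First, $\gamma$ and $\beta$ tend to infinity as $\delta\to0$. Hence no hypothesis $\sigma\le n^{-a}$ with $a$ fixed forces the exit probabilities to tend to zero, even for reversible chains. Second, the threshold that forces a partition with a diagonally dominant $W_\1$ has order $n^{-0.79\ldots}$ in general, and $n^{-0.61\ldots}$ for reversible chains. These limits apply to every clustering method, because in our examples the clusters do not exist. Finally, a short separate argument shows that the $n^{-3/2}$ above can be replaced by $n^{-1}$, and by nothing of larger order.

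Our main tool is a bound on the expected numbers of visits made before leaving a set that contains no cluster. It uses the level set argument familiar from Cheeger's inequality \cite[Chapter~13]{LP}, and truncation at two heights, which is a standard device in the study of Sobolev inequalities \cite{BCLS}. All of the proofs are given in full.

\subsection{Outline}

The sections are arranged in the following way.
\begin{itemize}
\item Section~\ref{sec:def} defines $\delta$-clusters and the three exponents.
\item Sections~\ref{sec:gen} and~\ref{sec:tower} give the bound and the matching construction for arbitrary chains, together with an analogue for eigenvalues.
\item Sections~\ref{sec:rev} and~\ref{sec:revex} give the bound and the constructions for reversible chains.
\item Sections~\ref{sec:part} and~\ref{sec:forward} concern partitions of the whole state space.
\item Section~\ref{sec:open} lists some remaining questions.
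\end{itemize}

\subsection{Notation and definitions}

Throughout, $T=[t_{ij}]$ is a stochastic matrix of order $n\ge2$.
\begin{itemize}
\item $\1$ is the ones vector, $J$ is the ones matrix, and $e_x$ is a standard basis vector. Inequalities, absolute values, maxima and minima of vectors are taken entrywise.
\item $T[R,S]$ is the submatrix with rows in $R$ and columns in $S$, and $T[S]=T[S,S]$. Subvectors are written $f[S]$. The spectral radius is denoted by $\rho$.
\item $g_{(1)}\ge\dots\ge g_{(n)}$ are the entries of a vector $g$ in decreasing order.
\item $c$ and $C$ are positive constants that may change from line to line. Unless we say otherwise they depend only on $\delta$, as does the meaning of ``sufficiently large $n$.'' We write $X\asymp Y$ for $cY\le X\le CY$.
\item $\sigma(T)$ is the second smallest singular value of $I-T$. Put $\dev(f)=\min_{r\in\R}\|f-r\1\|_2$. Since $(I-T)\1=0$,
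\begin{equation}\label{eq:var}
\sigma(T)=\min\left\{\frac{\|(I-T)f\|_2}{\dev(f)} : f\in\R^n \text{ is not constant}\right\}.
\end{equation}
\end{itemize}

\begin{defn}[Reversible]
We call $T$ \emph{reversible} if it is irreducible and its stationary distribution $\pi$ satisfies $\pi_it_{ij}=\pi_jt_{ji}$ for all $i,j$.
\end{defn}

\noindent Equivalently, $t_{ij}=c_{ij}/\sum_\ell c_{i\ell}$, where $c_{ij}=c_{ji}\ge0$ are the edge weights of a connected graph, with loops allowed.

\section{Main results}

\subsection{Clusters and critical exponents}\label{sec:def}

From now on $\delta\in(0,1)$.

\begin{defn}[$\delta$-cluster]
The \emph{leakage} of a nonempty set $S$ of states is
\[
\phi(S)=\frac1{|S|}\sum_{i\in S}\sum_{j\notin S}t_{ij}.
\]
We call $S$ a \emph{$\delta$-cluster} if $\phi(S)\le\delta$. A set is \emph{cluster-free} if none of its subsets is a $\delta$-cluster.
\end{defn}

For a partition $S_1,\dots,S_m$ of the states, the coupling matrix $W_\1(T)$ has $(k,\ell)$ entry $\1^\top T[S_k,S_\ell]\1/|S_k|$. Its diagonal entries are thus the numbers $1-\phi(S_k)$. We first study pairs of disjoint clusters that need not cover all of the states, and we return to partitions in Section~\ref{sec:part}.

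For $\eta>0$, set
\[
\kappa_0(\eta)=\max_{D>1}\frac{1-1/D}{D^\eta}=\frac{\eta^\eta}{(1+\eta)^{1+\eta}},
\qquad
\kappa_1(\eta)=\max_{D>1}\frac{1-1/D}{1+D^\eta}.
\]
The first maximum is attained at $D=1+1/\eta$. Both functions are continuous and strictly decreasing, and their ranges are $(0,1)$ and $(0,\frac12)$, respectively.

\begin{defn}[Critical exponents]\label{def:exp}
Let $\gamma>0$ be the solution of $\kappa_0(\gamma)=\delta$, and let $\theta=\gamma/(2+2\gamma)$. If $\delta<\frac12$, let $\beta>0$ be the solution of $\kappa_1(\beta)=\delta$. If $\delta\ge\frac12$, let $\beta=0$.
\end{defn}

Since $\kappa_1<\kappa_0$, we always have $\max\{\beta,\theta\}<\gamma$. Also $\gamma\sim1/(e\delta)$ as $\delta\to0$.

\begin{example}
For $\delta=\frac14$ we have $\gamma=1$ and $\theta=\frac14$. Moreover $(1-1/D)/(1+\sqrt D)=(\sqrt D-1)/D$ has maximum $\frac14$, so $\beta=\frac12$. As $0<\theta<\frac12$ for every $\delta$, it follows that $\beta>\theta$ when $\delta\le\frac14$, and that $\beta<\theta$ when $\delta\ge\frac12$. Some rounded values are shown below.
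\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\delta$ & $0.1$ & $0.25$ & $0.5$ & $0.75$\\ \hline
Arbitrary chains, $\frac12+\gamma$ & $3.69$ & $1.50$ & $0.79$ & $0.58$\\ \hline
Reversible chains, $\frac12+\max\{\beta,\theta\}$ & $2.65$ & $1.00$ & $0.61$ & $0.54$\\ \hline
\end{tabular}
\end{center}
\end{example}

\subsection{Very small singular value implies two clusters}\label{sec:gen}

This subsection is devoted to the following theorem.

\begin{theorem}\label{thm:gen}
Suppose that $T$ is a stochastic matrix of order $n$ that does not have two disjoint $\delta$-clusters. Then
\[
\sigma(T)\ge\tfrac34\,\delta\, n^{-1/2-\gamma}.
\]
\end{theorem}

Let $U$ be a nonempty cluster-free set. No nonempty subset of $U$ has leakage zero, so the chain can leave $U$ from each of its states. Hence $\rho(T[U])<1$ and $(I-T[U])^{-1}\ge0$.

\begin{defn}[Visit vector]
For $x\in U$, the \emph{visit vector} of $(U,x)$ is the vector $g\in\R^n$ that vanishes outside $U$ and satisfies $g[U]^\top=e_x^\top(I-T[U])^{-1}$.
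\end{defn}

\noindent Thus $g_j$ is the expected number of visits to $j$ before leaving $U$, starting from $x$. We have
\begin{equation}\label{eq:balance}
g_j-\sum_ig_it_{ij}=(e_x)_j\quad(j\in U),
\qquad\qquad
\sum_{j\notin U}\sum_ig_it_{ij}=1,
\end{equation}
where the second identity comes from summing the first over $j\in U$.

The proof of Theorem~\ref{thm:gen} rests on three lemmas. The first reduces the problem to bounding visit vectors.

\begin{lemma}\label{lem:reduce}
Suppose that $T$ does not have two disjoint $\delta$-clusters, and let $f\in\R^n$ be nonconstant. Then some cluster-free set has a visit vector $g$ such that
\begin{equation}\label{eq:osc}
\tfrac12\big(\max_if_i-\min_if_i\big)\le g^\top|(I-T)f|.
\end{equation}
In particular, some cluster-free set has a visit vector $g$ with $\sigma(T)\ge1/(\sqrt n\,\|g\|_2)$.
\end{lemma}

\begin{proof}
Adding a constant to $f$, we may assume that $\max_if_i=-\min_if_i$. The sets $\{i:f_i>0\}$ and $\{i:f_i<0\}$ are disjoint, so one of them is cluster-free. Replacing $f$ by $-f$ if necessary, assume that $U=\{i:f_i>0\}$ is cluster-free, and let $x$ be a state at which $f$ is largest. Since $f[U^c]\le0$,
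\[
(I-T[U])f[U]=((I-T)f)[U]+T[U,U^c]f[U^c]\le|(I-T)f|[U].
\]
Multiplying on the left by the nonnegative row $e_x^\top(I-T[U])^{-1}$ gives \eqref{eq:osc}.

Now let $f$ attain the minimum in \eqref{eq:var}, normalised as above. Then
\[
\dev(f)\le\|f\|_2\le\sqrt n\,f_x\le\sqrt n\,\|g\|_2\,\sigma(T)\dev(f).\qedhere
\]
\end{proof}

The second lemma is the usual level set inequality.

\begin{lemma}\label{lem:coarea}
If $U$ is cluster-free and $\psi\ge0$ vanishes outside $U$, then
\[
\delta\sum_i\psi_i\le\sum_{(i,j):\,\psi_i>\psi_j}t_{ij}(\psi_i-\psi_j).
\]
\end{lemma}

\begin{proof}
For $r\ge0$ the set $S_r=\{i:\psi_i>r\}$ lies in $U$, so $\delta|S_r|\le\sum_{i\in S_r}\sum_{j\notin S_r}t_{ij}$. Integrate over $r\ge0$.
\end{proof}

The third lemma is the source of the exponent. We apply Lemma~\ref{lem:coarea} to a truncated power of $g$, choosing the power so that the states below the upper truncation cancel from the two sides.

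\begin{lemma}\label{lem:key}
If $g$ is a visit vector of a cluster-free set $U$, then
\[
g_{(k)}\le\frac{n^\gamma}{\delta\,k^{1+\gamma}},\qquad k=1,\dots,n.
\]
\end{lemma}

\begin{proof}
Let $\alpha=1/(1+\gamma)$. For $s>r>0$,
\begin{equation}\label{eq:scalar0}
s^\alpha-r^\alpha\le\delta\,s\,r^{\alpha-1}.
\end{equation}
Indeed, after dividing by $s^\alpha$ and putting $D=(s/r)^\alpha$, this reads $1-1/D\le\delta D^\gamma$, which holds because $\kappa_0(\gamma)=\delta$.

Let $a=\gamma/n$ and $b>a$. Put $\hat g_i=\min\{\max\{g_i,a\},b\}$ and $\psi_i=\hat g_i^\alpha-a^\alpha$. If $\psi_i>\psi_j$, then $g_i>a$ and $g_j<b$. In that case $\hat g_i\le g_i$, so \eqref{eq:scalar0} gives $\psi_i-\psi_j\le\delta g_i\hat g_j^{\alpha-1}$. By Lemma~\ref{lem:coarea},
\[
\sum_{j\in U}(\hat g_j^\alpha-a^\alpha)
\le\sum_{j:\,g_j<b}\hat g_j^{\alpha-1}\sum_ig_it_{ij}
\le\sum_{j\in U:\,g_j<b}\hat g_j^\alpha+a^{\alpha-1}.
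\]
In the last step we used \eqref{eq:balance}: for $j\in U$ with $g_j<b$ the inner sum is at most $g_j\le\hat g_j$, and for $j\notin U$ we have $\hat g_j=a$ and the inner sums total $1$. Cancelling, we obtain
\[
b^\alpha\,|\{j:g_j\ge b\}|\le na^\alpha+a^{\alpha-1}=(1+\gamma)a^{\alpha-1}.
\]
This also holds for $0<b\le a$, since the left side is then at most $na^\alpha$. If $g_{(k)}>0$, take $b=g_{(k)}$ and raise both sides to the power $1+\gamma$ to get
\[
g_{(k)}k^{1+\gamma}\le(1+\gamma)^{1+\gamma}a^{-\gamma}=n^\gamma/\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Lemma~\ref{lem:key}, every visit vector of a cluster-free set satisfies
\[
\|g\|_2^2\le\delta^{-2}n^{2\gamma}\sum_{k\ge1}k^{-2}\le\tfrac{16}{9}\delta^{-2}n^{2\gamma}.
\]
Now apply Lemma~\ref{lem:reduce}.
\end{proof}

\begin{remark}
The proof also locates the clusters. Suppose that $T$ is irreducible and $\sigma(T)<\frac34\delta n^{-1/2-\gamma}$. Split a corresponding right singular vector at the midpoint of its range. On each side, compute the visit vector started from an extreme entry; it is well defined by irreducibility. Both vectors satisfy \eqref{eq:osc}, so both violate the conclusion of Lemma~\ref{lem:key}. The proof of that lemma examines only sets of the form $\{j:g_j>r\}$ with $r>0$. Hence, on each side, one such set is a $\delta$-cluster.
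\end{remark}

\subsection{The threshold cannot be improved}\label{sec:tower}

We now show that Theorem~\ref{thm:gen} has the right order for every $\delta$.

\begin{theorem}\label{thm:genex}
For all sufficiently large $n$, there is an irreducible stochastic matrix $T$ of order $n$ that does not have two disjoint $\delta$-clusters and satisfies $\sigma(T)\le Cn^{-1/2-\gamma}$.
\end{theorem}

Our extremal examples share one design. Choose $p\in(0,1)$ and $D>1$, depending only on $\delta$, with
\begin{equation}\label{eq:pD}
p(1-1/D)=\delta.
\end{equation}
Let $m_0=1$ and $m_{k+1}=\lceil Dm_k\rceil$. Then $D^k\le m_k\le1+D+\dots+D^k$, so that
\[
M_K:=m_0+\dots+m_K\asymp D^K.
\]

\begin{defn}[Tower chain]
A \emph{tower} of height $K$ consists of disjoint \emph{levels} $V_0,\dots,V_K$, with $|V_k|=m_k$ for $k<K$ and $|V_K|\ge m_K$. The state in $V_0$ is its \emph{root}. The states of a \emph{tower chain} form one or more disjoint towers of height $K$, together with an absorbing state $z$ that serves as level $V_{K+1}$ of every tower. From a state in level $k\le K$, the chain moves with probability $p$ to a uniformly chosen state in level $k+1$ of the same tower. With probability $1-p$ it makes a \emph{return move}, whose distribution may be prescribed freely.
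\end{defn}

\begin{lemma}\label{lem:tower}
Every $\delta$-cluster of a tower chain contains $z$. In particular, no two $\delta$-clusters are disjoint.
\end{lemma}

\begin{proof}
Let $S$ be nonempty with $z\notin S$. The return moves contribute at most $(1-p)|S|$ to $\1^\top T[S]\1$. The upward moves contribute at most $p|V_{k-1}|/|V_k|\le p/D$ to the column of a state in level $k\ge1$. They contribute nothing to the column of $T[S]$ belonging to a root, or to any state whose level is least in $S$. Therefore
\[
\1^\top T[S]\1\le(1-p)|S|+\frac pD(|S|-1)<(1-\delta)|S|.\qedhere
\]
\end{proof}

\begin{remark}\label{rmk:open}
There are finitely many sets $S$, and each inequality $\phi(S)>\delta$ survives a small change in $T$. Thus sufficiently small perturbations create no new $\delta$-clusters. Since $\sigma(T)$ is continuous in $T$, it is enough in each of our constructions to exhibit a limit of matrices of the required kind.
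\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:genex}]
Take $D=1+1/\gamma$ and $p=D^{-\gamma}$, which satisfy \eqref{eq:pD}. Use one tower, with root $o$. Let $K$ be the largest integer with $M_K+1\le n$, and enlarge $V_K$ so that there are exactly $n$ states. Then $D^K\asymp n$, and $K\ge2$ for large $n$. Send every return move to $o$. (The level then follows a version of the winning streak chain of \cite{LP}.)

Let $f_o=0$, and let $f=p^{K+1-k}$ on $V_k$ for $1\le k\le K+1$. At a state in level $k$ with $0\le k\le K$, the value of $Tf$ is $p\cdot p^{K-k}$. Hence
\begin{equation}\label{eq:resid}
(I-T)f=-p^{K+1}e_o .
\end{equation}
The vector $f$ takes each of the values $p$ and $p^2$ at least $D^{K-1}$ times, so
\[
\dev(f)^2\ge\tfrac12D^{K-1}(p-p^2)^2\ge cn.
\]
Since $p^K=D^{-\gamma K}\asymp n^{-\gamma}$, equation \eqref{eq:var} gives $\sigma(T)\le Cn^{-1/2-\gamma}$. By Lemma~\ref{lem:tower} and Remark~\ref{rmk:open}, the matrix $(1-\epsilon)T+\frac\epsilon nJ$ has the required properties for small $\epsilon>0$.
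\end{proof}

\begin{remark}
For the matrices in Theorem~\ref{thm:genex}, Theorem~2.18 of \cite{CK} gives a coupling matrix, weighted by a left singular vector, with a diagonal entry of at least $1-Cn^{-\gamma}$. Yet for every partition into two or more parts, $W_\1$ has a diagonal entry below $1-\delta$. Here $\delta$ may be any fixed number less than $1$.
\end{remark}

The same arguments give a sharp quantitative counterpart to the eigenvalue theorem of \cite{HM}.

\begin{proposition}
If $T$ does not have two disjoint $\delta$-clusters, then every eigenvalue $\lambda\ne1$ of $T$ satisfies $|1-\lambda|\ge\theta\delta n^{-\gamma}$. For all sufficiently large $n$, some irreducible matrix of this kind has an eigenvalue with $0<1-\lambda\le Cn^{-\gamma}$.
\end{proposition}

\begin{proof}
Scale a right eigenvector for $\lambda$ so that an entry of largest modulus equals $1$, and let $f$ be its real part. Any stationary distribution $\pi$ has $\pi^\top f=0$, so $\max_if_i=1$ and $\min_if_i\le0$. Also $|(I-T)f|\le|1-\lambda|\1$. By Lemmas~\ref{lem:reduce} and~\ref{lem:key},
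\[
\tfrac12\le|1-\lambda|\,\|g\|_1\le|1-\lambda|\,(1+1/\gamma)\,n^\gamma/\delta,
\]
which is the first claim.

For the second, take the tower chain and the vector $f$ in \eqref{eq:resid}, and let $U$ consist of the states other than $z$. The vector $h=(\1-f)[U]$ is positive, $h_o=1$, and
\[
T[U]h=h-p^{K+1}e_o\ge(1-p^{K+1})h.
\]
So $\rho=\rho(T[U])$ lies in $[1-p^{K+1},1)$, and it is an eigenvalue of $T$. Then $(1-\epsilon)\rho$ is an eigenvalue of $(1-\epsilon)T+\frac\epsilon nJ$, and we take $\epsilon$ small.
\end{proof}

\subsection{Reversibility implies a smaller exponent}\label{sec:rev}

The airport network and the two-mode networks studied in \cite{CK} give reversible chains, whereas our example relies on one-way jumps to the root. Reversibility does improve the bound, by the following amount.

\begin{theorem}\label{thm:rev}
Suppose that $T$ is reversible of order $n$ and does not have two disjoint $\delta$-clusters. Then
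\[
\sigma(T)\ge
\begin{cases}
c\,n^{-1/2-\max\{\beta,\theta\}}&\text{if }\beta\ne\theta,\\
c\,n^{-1/2-\theta}(\log n)^{-1/2}&\text{if }\beta=\theta.
\end{cases}
\]
\end{theorem}

In this subsection $T$ is reversible, $c_{ij}=\pi_it_{ij}$, and
\[
\E(f,h)=\sum_{i<j}c_{ij}(f_i-f_j)(h_i-h_j)=\sum_jh_j\sum_ic_{ij}(f_j-f_i).
\]
We need two technical lemmas. The first reproduces any $k$ entries of a visit vector by means of a vector $h$ with $\E(h,h)\le k$.

\begin{lemma}\label{lem:local}
Let $g$ be the visit vector of $(U,x)$, and let $Y$ be a nonempty set of states on which $g$ is positive. There is a vector $h\ge0$ such that $\E(h,h)\le|Y|$ and $\pi_ih_i^2\le g_i$ for all $i$, with equality for $i\in Y$.
\end{lemma}

\begin{proof}
Put $v_i=g_i/\pi_i$. If $f$ vanishes outside $U$, then \eqref{eq:balance} gives
\[
\E(v,f)=\sum_jf_j\Big(g_j-\sum_ig_it_{ij}\Big)=f_x.
\]
For $y\in Y$, let $f^y_i=\min\{v_i,v_y\}$. Since $(f^y_i-f^y_j)^2\le(v_i-v_j)(f^y_i-f^y_j)$, we have
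\[
\E(f^y,f^y)\le\E(v,f^y)=f^y_x\le v_y.
\]
Thus $h^y=f^y/\sqrt{v_y}$ satisfies $\E(h^y,h^y)\le1$. Moreover $(h^y_i)^2\le v_i$, with equality at $i=y$. Let $h=\max_{y\in Y}h^y$. Then $h_i^2\le v_i$, with equality on $Y$. Finally, $(h_i-h_j)^2\le\sum_{y\in Y}(h^y_i-h^y_j)^2$, and so $\E(h,h)\le|Y|$.
\end{proof}

The second lemma is a reversible version of Lemma~\ref{lem:key}. The gain arises because an edge now uses up transition probability in the rows of both of its ends.

\begin{lemma}\label{lem:energy}
Let $\eta>0$ satisfy $\kappa_1(\eta)\le\delta$, and let $\alpha=1/(1+\eta)$. Suppose that $h\in\R^n$ vanishes outside a cluster-free set. Put $w_i=\pi_ih_i^2$ and $N(s)=|\{i:w_i\ge s\}|$. Then for every $a>0$,
\[
\sup_{s\ge a}s^\alpha N(s)\le Ca^{\alpha-1}\Big(\sum_i\min\{w_i,a\}+\E(h,h)\Big),
\]
where $C$ depends only on $\delta$ and $\eta$.
\end{lemma}

\begin{proof}
Write $A$ for the supremum, which is finite, and put $Q=\sum_i\min\{w_i,a\}$. Substituting $D=(s/r)^\alpha$ in the definition of $\kappa_1(\eta)$ gives
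\begin{equation}\label{eq:scalar1}
s^\alpha-r^\alpha\le\delta(s^\alpha+s\,r^{\alpha-1})\qquad(s>r>0).
\end{equation}
Fix $b>a$, and set
\[
\hat w_i=\min\{\max\{w_i,a\},b\},\qquad P=\{(i,j):\hat w_i>\hat w_j\},\qquad H=\{i:a<w_i<b/\delta\}.
\]
Let $\chi$ be the indicator vector of $H$. For $(i,j)\in P$ we have $w_i>a$ and $w_j<b$, so $\hat w_i\le w_i$ and $w_j\le\hat w_j$. We claim that
\begin{equation}\label{eq:edge}
\hat w_i^\alpha-\hat w_j^\alpha\le\delta\big(\chi_i\hat w_i^\alpha+w_i\hat w_j^{\alpha-1}\big)\qquad\text{for }(i,j)\in P.
\end{equation}
If $i\in H$, this follows from \eqref{eq:scalar1}. Otherwise $w_i\ge b/\delta$, and the right side is at least $b^\alpha$.

Let $\epsilon\in(0,1]$ be a number to be chosen later, and put $\epsilon_j=\epsilon(a/\hat w_j)^{1-\alpha}\le1$. Multiplying the inequality $h_i^2\le(1+\epsilon_j)h_j^2+(1+1/\epsilon_j)(h_i-h_j)^2$ by $c_{ij}=c_{ji}$ gives
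\begin{equation}\label{eq:swap}
t_{ij}w_i\le(1+\epsilon_j)t_{ji}w_j+\frac2{\epsilon_j}c_{ij}(h_i-h_j)^2.
\end{equation}
Apply Lemma~\ref{lem:coarea} with $\psi_i=\hat w_i^\alpha-a^\alpha$, and then use \eqref{eq:edge} and \eqref{eq:swap}. We obtain
\begin{equation}\label{eq:three}
\sum_{i\in H}\hat w_i^\alpha+b^\alpha N(b/\delta)-a^\alpha|\{i:w_i>a\}|=\sum_i\psi_i\le\Sigma_1+\Sigma_2+\Sigma_3,
\end{equation}
where
\begin{align*}
\Sigma_1&=\sum_{(i,j)\in P}\big(t_{ij}\chi_i\hat w_i^\alpha+t_{ji}w_j\hat w_j^{\alpha-1}\big),\\
\Sigma_2&=\sum_{(i,j)\in P}\epsilon_jt_{ji}w_j\hat w_j^{\alpha-1},\\
\Sigma_3&=\sum_{(i,j)\in P}\frac{2\hat w_j^{\alpha-1}}{\epsilon_j}c_{ij}(h_i-h_j)^2.
\end{align*}

We bound these sums in turn. At most one of $(i,j)$ and $(j,i)$ lies in $P$, so each entry of $T$ occurs at most once in $\Sigma_1$. An entry in row $\ell$ has coefficient at most $\hat w_\ell^\alpha$ if $\ell\in H$, at most $w_\ell a^{\alpha-1}$ if $w_\ell\le a$, and zero if $w_\ell\ge b/\delta$. Since the rows of $T$ sum to $1$,
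\[
\Sigma_1\le\sum_{\ell\in H}\hat w_\ell^\alpha+a^{\alpha-1}\sum_{\ell:\,w_\ell\le a}w_\ell .
\]
Summing over $i$ first in $\Sigma_2$ gives
\[
\Sigma_2\le a^{\alpha-1}Q+\epsilon a^{1-\alpha}\sum_{j:\,w_j>a}w_j^{2\alpha-1}.
\]
Group the last sum according to the intervals $[2^\ell a,2^{\ell+1}a)$. Since $|2\alpha-1|\le1$,
\[
\sum_{j:\,w_j>a}w_j^{2\alpha-1}\le\sum_{\ell\ge0}2(2^\ell a)^{2\alpha-1}N(2^\ell a)\le2A\sum_{\ell\ge0}(2^\ell a)^{\alpha-1}=C_0Aa^{\alpha-1},
\]
where $C_0=2/(1-2^{\alpha-1})$. So $\Sigma_2\le a^{\alpha-1}Q+\epsilon C_0A$. Finally, $\hat w_j^{\alpha-1}/\epsilon_j=a^{\alpha-1}/\epsilon$, so $\Sigma_3\le2\epsilon^{-1}a^{\alpha-1}\E(h,h)$.

Insert these bounds in \eqref{eq:three}, cancel the sums over $H$, and put $b=\delta s$. For all $s>a/\delta$ we find that
\[
\delta^\alpha s^\alpha N(s)\le2a^{\alpha-1}Q+\epsilon C_0A+2\epsilon^{-1}a^{\alpha-1}\E(h,h).
\]
The same holds for $a\le s\le a/\delta$, as the left side is then at most $a^\alpha N(a)\le a^{\alpha-1}Q$. Take the supremum over $s\ge a$ and choose $\epsilon=\delta^\alpha/(2C_0)$. The term $\epsilon C_0A$ is absorbed by the left side, and the lemma follows.
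\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
Let $\eta=\beta$ if $\delta<\frac12$, and let $\eta=\theta/2$ if $\delta\ge\frac12$. In both cases $\eta>0$ and $\kappa_1(\eta)\le\delta$. Put $\alpha=1/(1+\eta)$ and $k_0=n^{\gamma/(1+\gamma)}=n^{2\theta}$. Let $g$ be a visit vector of a cluster-free set. We claim that
\begin{equation}\label{eq:top}
g_{(k)}\le C\left(\frac{n}{k^{1+1/\gamma}}\right)^{\eta}=C\left(\frac{k_0}{k}\right)^{\eta/(2\theta)}\qquad(1\le k\le k_0).
\end{equation}

Fix such a $k$, and let $a=k^{1+1/\gamma}/n\le1$. If $g_{(k)}<a$, then $g_{(k)}\le1\le a^{-\eta}$, as required. Otherwise, let $Y$ index the $k$ largest entries of $g$, take $h$ from Lemma~\ref{lem:local}, and put $w_i=\pi_ih_i^2$. Since $w\le g$, the vector $h$ vanishes outside our cluster-free set, and Lemma~\ref{lem:key} gives
\[
\sum_i\min\{w_i,a\}\le\int_0^\infty\min\left\{\frac{n^\gamma}{\delta\xi^{1+\gamma}},a\right\}d\xi
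=\Big(1+\frac1\gamma\Big)\delta^{-1/(1+\gamma)}(na)^{\gamma/(1+\gamma)}\le Ck.
\]
Also $\E(h,h)\le k$, and at least $k$ entries of $w$ are at least $g_{(k)}$. Lemma~\ref{lem:energy} now yields $k\,g_{(k)}^\alpha\le Cka^{\alpha-1}$. That is, $g_{(k)}\le Ca^{-\eta}$, which proves \eqref{eq:top}.

For $k>k_0$, Lemma~\ref{lem:key} gives $g_{(k)}\le\delta^{-1}(k_0/k)^{1+\gamma}$. Hence
\[
\|g\|_2^2\le C\sum_{k\le k_0}\left(\frac{k_0}k\right)^{\eta/\theta}+Ck_0\le
\begin{cases}
Cn^{2\eta}&\text{if }\eta>\theta,\\
Cn^{2\theta}\log n&\text{if }\eta=\theta,\\
Cn^{2\theta}&\text{if }\eta<\theta.
\end{cases}
\]
These cases correspond to $\beta>\theta$, $\beta=\theta$ and $\beta<\theta$, with $\eta=\beta$ in the first two. Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\subsection{Two extremal families of reversible chains}\label{sec:revex}

Each of the two exponents in Theorem~\ref{thm:rev} is attained by its own family.

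\begin{theorem}\label{thm:revex}
For all sufficiently large $n$, there is a reversible matrix $T$ of order $n$ that does not have two disjoint $\delta$-clusters and satisfies $\sigma(T)\le Cn^{-1/2-\max\{\beta,\theta\}}$.
\end{theorem}

In the first family, a return move descends by a single level. The second family keeps the long jumps, but sends them to the root of a fresh tower. This removes the cycles, at the price of more states, and makes the following lemma available.

\begin{lemma}\label{lem:tri}
An upper triangular stochastic matrix $T$ whose underlying undirected graph is connected is a limit of reversible matrices.
\end{lemma}

\begin{proof}
Use the edge weights $c_{ij}=c_{ji}=\epsilon^{-i}t_{ij}$ for $i\le j$. As $\epsilon\to0$ we have $\epsilon^ic_{ij}\to t_{ij}$ for all $i,j$. So the transition matrices of the corresponding random walks converge to $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:revex}]
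By Lemma~\ref{lem:tower} and Remark~\ref{rmk:open}, it suffices to construct tower chains that are limits of reversible matrices, one for each exponent. Since $\theta>0$, the exponent $\beta$ is needed only when $\delta<\frac12$.

\medskip\noindent\emph{The exponent $\beta$.}
Let $D$ attain the maximum defining $\kappa_1(\beta)$, and put $p=1/(1+D^\beta)$. Then \eqref{eq:pD} holds, and $r:=p/(1-p)=D^{-\beta}<1$. Use one tower, with root $o$ and with $D^K\asymp n$, as in the proof of Theorem~\ref{thm:genex}. A return move from level $k\ge1$ goes to a uniformly chosen state in level $k-1$, and a return move from $o$ stays at $o$.

Let $f=r^{K+1-k}$ on $V_k$ for $0\le k\le K+1$. Since $p/r+(1-p)r=1$,
\[
(I-T)f=-p(1-r)r^Ke_o.
\]
The values $r$ and $r^2$ each occur at least $D^{K-1}$ times, so $\dev(f)\ge c\sqrt n$. Hence
\[
\sigma(T)\le Cr^Kn^{-1/2}\le Cn^{-1/2-\beta}.
\]

For $0\le k\le K$, join every state of $V_k$ to every state of $V_{k+1}$ by an edge of weight $r^k/(|V_k||V_{k+1}|)$. Add loops of weight $1/r$ at $o$ and $1/\epsilon$ at $z$. The random walk on this graph agrees with $T$ outside row $z$, and it converges to $T$ as $\epsilon\to0$.

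\medskip\noindent\emph{The exponent $\theta$.}
Take $D=1+1/\gamma$ and $p=D^{-\gamma}$. Let $K$ be the largest integer with $\lceil p^{-K}\rceil M_K+1\le n$, and use $R=\lceil p^{-K}\rceil$ towers of height $K$. Enlarge one top level so that there are exactly $n$ states. Then
\[
n\asymp RD^K\asymp D^{(1+\gamma)K},\qquad R\asymp n^{2\theta},
\]
and $K,R\ge2$ for large $n$. Let $o_s$ be the root of tower $s$, and let $o_{R+1}=z$. Send every return move from tower $s$ to $o_{s+1}$.

List the states tower by tower, in increasing order of level within each tower, and put $z$ last. Then $T$ is upper triangular. Every state has access to $z$, so Lemma~\ref{lem:tri} applies.

Define $f$ by $f_{o_s}=R+1-s$ for $1\le s\le R+1$, so that $f_z=0$, and by
\[
f=(R-s)(1-p^{K+1-k})\quad\text{on level $k$ of tower $s$},\qquad1\le k\le K.
\]
For $0\le k\le K$, the value of $Tf$ on level $k$ of tower $s$ is
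\[
p(R-s)(1-p^{K-k})+(1-p)(R-s)=(R-s)(1-p^{K+1-k}).
\]
Thus $(I-T)f$ vanishes except at $o_1,\dots,o_R$, and its entry at $o_s$ is $1+(R-s)p^{K+1}\in[1,2]$. So $\|(I-T)f\|_2\le2\sqrt R$. On the top level of tower $s$ we have $f=(1-p)(R-s)$, whence
\[
\dev(f)^2\ge m_K(1-p)^2\,\frac{R(R^2-1)}{12}\ge cnR^2.
\]
Therefore $\sigma(T)\le C(nR)^{-1/2}\le Cn^{-1/2-\theta}$.
\end{proof}

\subsection{From two clusters to a coupling matrix}\label{sec:part}

A coupling matrix requires every state to be assigned to a part. Say that $T$ has a \emph{$\delta$-partition} if, for some partition into at least two parts, all diagonal entries of $W_\1(T)$ are at least $1-\delta$. A union of disjoint $\delta$-clusters is a $\delta$-cluster, so it is enough to consider two parts. A $\frac12$-partition is precisely one for which $W_\1(T)$ is weakly diagonally dominant.

\begin{theorem}\label{thm:part}
\leavevmode
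\begin{enumerate}[a)]
\item If $\delta\ge\frac12$, then $T$ has a $\delta$-partition if and only if it has two disjoint $\delta$-clusters. In this range, Theorems~\ref{thm:gen}, \ref{thm:genex}, \ref{thm:rev} and~\ref{thm:revex} therefore hold with ``a $\delta$-partition'' in place of ``two disjoint $\delta$-clusters.''
\item If $\delta<\frac12-\frac1n$, then there are reversible matrices of order $n$ that have no $\delta$-partition and for which $\sigma(T)$ is arbitrarily small.
\end{enumerate}
\end{theorem}

\begin{proof}
a) One direction is immediate. For the other we use a greedy extension, of the kind used by Stiebitz \cite{Sti} for undirected graphs. Let $A$ and $B$ be disjoint $\delta$-clusters, and begin with $A'=A$. As long as some state $i\notin A'\cup B$ has $\sum_{j\in A'}t_{ij}\ge\frac12$, add it to $A'$. When this stops, let $B'$ be the complement of $A'$.

Each state outside $A\cup B$ leaves its own part with probability at most $\frac12\le\delta$. The exit probabilities of the states in $A$ total at most $\delta|A|$, since $A\subseteq A'$, and the same reasoning applies to $B$. Hence $\phi(A')\le\delta$ and $\phi(B')\le\delta$.

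b) We enlarge the example in \cite[Remark~2.3]{CK}. Let states $n-1$ and $n$ be absorbing, and let every other state move to each of these with probability $\frac12$. Then $\sigma(T)=0$. Consider a partition into two parts. A part with no absorbing state has leakage $1$. If each part has an absorbing state, then the larger part, of size $s\ge n/2$, has leakage
\[
\frac{s-1}{2s}\ge\frac12-\frac1n>\delta.
\]
The hypothesis forces $n\ge3$, so the underlying graph is connected. Now apply Lemma~\ref{lem:tri} and Remark~\ref{rmk:open}.
\end{proof}

\subsection{Very large diagonal entries imply small singular value}\label{sec:forward}

We close with the opposite implication. The upper bound below uses, up to a shift and a scaling, the test vector from the proof of \cite[Theorem~2.16]{CK}.

\begin{proposition}
If $T$ has a $\delta$-partition, then $\sigma(T)\le n\delta$. For every $\delta\in(0,1)$ with $\delta\le1/(n-1)$, some stochastic matrix of order $n$ has a $\delta$-partition and satisfies $\sigma(T)\ge(n-1)\delta$.
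\end{proposition}

\begin{proof}
Let $S$ and $S^c$ be $\delta$-clusters, let $k=|S|$, and let $f$ be the indicator vector of $S$. Then $\dev(f)^2=k(n-k)/n$, while
\[
\|(I-T)f\|_2^2\le\|T[S,S^c]\1\|_1^2+\|T[S^c,S]\1\|_1^2\le\delta^2\big(k^2+(n-k)^2\big).
\]
Consequently
\[
\sigma(T)^2\le n\delta^2\Big(\frac k{n-k}+\frac{n-k}k\Big)\le n\delta^2\Big(n-1+\frac1{n-1}\Big)\le n^2\delta^2.
\]

For the example, put $a=(n-1)\delta\le1$. Let state $1$ be absorbing. Let state $2$ move to state $1$ with probability $a$ and stay in place otherwise, and let all other states move to state $2$. The sets $\{1\}$ and $\{2,\dots,n\}$ have leakages $0$ and $\delta$. For every $f$,
\[
\|(I-T)f\|_2^2=a^2(f_1-f_2)^2+\sum_{i\ge3}(f_i-f_2)^2\ge a^2\|f-f_2\1\|_2^2\ge a^2\dev(f)^2.\qedhere
\]
\end{proof}

Thus a $\delta_n$-partition guarantees $\sigma(T)\to0$ exactly when $\delta_n=o(1/n)$. This answers the question about $n^{-3/2}$ raised in \cite[Section~4]{CK}.

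\section{Open problems}\label{sec:open}

The following questions are not settled by our results.
\begin{itemize}
\item \textbf{The crossover.} When $\beta=\theta$, which can happen only for $\frac14<\delta<\frac12$, Theorems~\ref{thm:rev} and~\ref{thm:revex} differ by a factor of order $\sqrt{\log n}$. Can the logarithm be removed from Theorem~\ref{thm:rev}?

\item \textbf{Unweighted graphs.} The reversible chains that attain the exponent $\theta$ have edge weights of very different magnitudes. What is the optimal exponent for simple random walks on unweighted graphs, or on the bipartite graphs that describe two-mode networks?

\item \textbf{The sign partition.} Our clusters come from visit vectors, and not from the signs of a left singular vector. It would be useful to have conditions under which the algorithm of \cite{CK} returns clusters of comparable leakage. We have also not addressed the other side of the problem in \cite{CK}, which concerns a converse for the left-iterative weight vector.
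\end{itemize}

\end{document}
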